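# Global Counterfactual Sufficiency

Claude

*Autonomous unpublished manuscript*

## Local Rank and the Number of State Coordinates

### Abstract

If a few added coordinates repair a state record to first order at each state, do a few repair it everywhere? I study continuous records on a cube of states under worst-case loss. For infinitely differentiable responses of local rank at most $r\ge1$ and a supplied record of dimension $p$, $p+2r+1$ added coordinates suffice and $p+2r$ can be necessary. The main theorem shows that no such bound holds at any finite order of differentiability. For every $n\ge5$ and finite $k$, there is a $C^k$ vector of $n$ responses, on a cube of sufficiently high dimension, whose derivative has rank at most three everywhere and for which $n-1$ continuous coordinates give the same worst-case error as none. An approximate version holds for polynomial responses with bounded $C^k$ norm and an arbitrarily small spectral tail. The construction gives no explicit upper bound on the state dimension, and rank two remains open.

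JEL Codes: C02, C14, C61, C63, C65

Keywords: counterfactual sufficiency, state dimension, nonlinear dimension reduction, Sard's theorem, homotopy localization

## 1. Introduction

An agency that compares many tax reforms would like to keep one short file on each household. Suppose that, at every household state, all the reform effects are sensitive to at most three directions that the file omits. The directions may differ across households. The agency must decide whether a small number of new entries can serve all of them.

Xon (2026) poses this state-design problem and solves it at a single state. The number of coordinates needed for first-order closure is the rank of the response derivative along the omitted directions, and the spectrum of that derivative measures the local cost of keeping fewer. That paper lists compatibility over a region as a further requirement. I ask how many coordinates this requirement can cost when the record may be any continuous function of the state and the decoder is unrestricted.

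The smooth case sets a benchmark. By Theorem 1, a $C^\infty$ response of local rank $r\ge1$ needs at most $p+2r+1$ added coordinates, where $p$ is the dimension of the supplied record. Some responses need $p+2r$. Neither the number of omitted states nor the number of policies enters the count.

Theorem 2 is the main result. Fix any finite order of differentiability and any $n\ge5$. On a cube of high enough dimension, there are $n$ responses with local rank at most three that require all $n$ coordinates. With $n-1$ coordinates, the worst-case error equals that of a constant prediction. Local rank therefore gives no bound on the global count that is independent of the state dimension.

The failure also affects infinitely smooth models once the rank condition is approximate. Corollary 1 gives polynomial responses with uniformly bounded $C^k$ norms whose spectral tails beyond the third eigenvalue tend uniformly to zero, while the error with $n-1$ coordinates stays near one.

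**Related literature.** Gradient-based feature learning aligns a feature map with the response derivatives and bounds its risk under conditions on the level sets (Bigoni et al. 2022; Xon 2026). The worst-case criterion here is a version of the nonlinear width of DeVore, Howard, and Micchelli (1989). The upper bound in Theorem 1 is the standard generic-projection argument (Sauer, Yorke, and Casdagli 1991; Sontag 2002). Its lower bound joins two known uses of the Borsuk–Ulam theorem: maps of spheres into low-dimensional complexes (Izydorek and Jaworowski 1995) and context-dependent rank-one maps (Jenkinson Alvarez 2026, Proposition 27).

The closest work to Theorem 2 concerns failures of Sard's theorem. Kaufman (1979) maps a cube onto a square by a $C^1$ map of rank at most one. A large image is not enough for the present purpose. Such a map factors through a compact tree (Wenger and Young 2014; Esmayli and Hajłasz 2022), so two coordinates always suffice. Wenger and Young (2014) construct topologically essential Lipschitz maps whose rank is one below the target dimension. Goldstein, Hajłasz, and Pankka (2020) and Goldstein and Hajłasz (2018) obtain $C^1$ versions. Their conclusions force one coordinate beyond the rank. Guth (2007, 2013) obtains essential maps with arbitrarily small volume dilation, without a uniform derivative bound. Theorem 2 keeps the rank at most three and makes the gap unbounded, in every class $C^k$.

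I use the self-similar extension of Kaufman and of Wenger and Young. I also borrow from dimension theory the replacement of cells by spaces that spheres cannot detect (Walsh 1981; Dranishnikov 1988; Dydak and Walsh 1993). The new step makes these replacements compatible with subdivision in all dimensions at once. That compatibility lets a finite complex generate a differentiable map.

Section 2 defines the global count and Section 3 treats smooth responses. Section 4 derives the main theorem from two propositions, which Sections 5 and 6 prove.

## 2. State records and the global count

### 2.1. Supplied state and local rank

The state is $s=(x,u)\in\mathcal S=[-1,1]^p\times[-1,1]^K$, and the supplied record is $q(s)=x$. The case $p=0$ is allowed. A response $R:\mathcal S\to\mathbb R^m$ stacks finitely many weighted policy effects. It is $C^k$ if it has a $C^k$ extension to a neighborhood of $\mathcal S$.

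Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be the eigenvalues of $D_uR(s)'D_uR(s)$. The *local rank* of $R$ is $\max_s\operatorname{rank}D_uR(s)$.

### 2.2. Worst-case criterion

**DEFINITION 1 (Global error and count).** *For a budget $d\ge0$, put*

$$
e_d(R)=\inf_{b,h}\ \sup_{s\in\mathcal S}\|R(s)-h(q(s),b(s))\|, \tag{1}
$$

*where $b:\mathcal S\to\mathbb R^d$ is continuous and $h$ is arbitrary. The global count $d^\star(R)$ is the least $d$ for which some such pair satisfies $R=h(q,b)$.*

Continuity prevents one real number from encoding the entire state. A lower bound on (1) applies to every smaller class of records, including linear maps, moment dictionaries, and neural networks with continuous activations.

### 2.3. A topological lower bound

A map is *essential* if it is not homotopic to a constant. Write $S^{n-1}$ for the unit sphere in $\mathbb R^n$.

**LEMMA 1 (Essential responses).** *Let $R:\mathcal S\to\mathbb R^n$ be continuous. Suppose it restricts to an essential map $Q\to S^{n-1}$ on a compact subset $Q$ of one $q$-fiber. Then $e_{n-1}(R)\ge1$.*

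PROOF. Suppress $x$, and suppose $\|R-h\circ b\|<1$ on $Q$, with $b$ continuous into $\mathbb R^{n-1}$. By compactness, each $y\in b(Q)$ has a neighborhood $O_y$ such that $\|R(s)-h(y)\|<1$ whenever $s\in Q$ and $b(s)\in O_y$. Choose finitely many smooth functions $\omega_y\ge0$, supported in these neighborhoods, that sum to one on $b(Q)$. The smooth map $\tilde h=\sum_y\omega_yh(y)$ satisfies $\max_Q\|R-\tilde h\circ b\|<1$.

The image of $\tilde h:\mathbb R^{n-1}\to\mathbb R^n$ has measure zero. After a small translation it omits the origin, and the strict inequality persists. Straight segments then join $R|_Q$ to $\tilde h\circ b$ in $\mathbb R^n\setminus\{0\}$. The latter map factors through the contractible space $\mathbb R^{n-1}$, a contradiction. □

## 3. Smooth responses

**THEOREM 1 (Smooth benchmark).** *If $R$ is $C^k$, $k\ge1$, with local rank at most $r<K$, then*

$$
d^\star(R)\le p+2r+\left\lceil 2(K-r)/k\right\rceil. \tag{2}
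$$

*In particular, $d^\star(R)\le p+2r+1$ when $R$ is $C^\infty$. For every $p\ge0$ and $r\ge1$, there is a $C^\infty$ response with $K=p+2r$, local rank at most $r$, and $d^\star(R)=p+2r$.*

PROOF. Federer (1969, Theorem 3.4.3) shows that a $C^k$ map on an open subset of $\mathbb R^j$ sends its points of rank at most $\nu<j$ to a set of zero $(\nu+(j-\nu)/k)$-dimensional Hausdorff measure. The map

$$
(x,u,u')\mapsto R(x,u)-R(x,u')
$$

has rank at most $p+2r$. Its image $\Delta$ therefore has zero $d$-dimensional measure, where $d$ is the right side of (2).

Let $\Gamma$ be a $d\times m$ matrix with columns $\Gamma_i$. If $z\in\Delta$, $z_j\ne0$, and $\Gamma z=0$, then $\Gamma_j=-\sum_{i\ne j}z_i\Gamma_i/z_j$. With the other columns fixed, these values form a null subset of $\mathbb R^d$. By Fubini's theorem, almost every $\Gamma$ annihilates no nonzero element of $\Delta$. Thus $(q,\Gamma R)$ determines $R$.

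For the lower bound, write $u=(y,z_1,\dots,z_r)$ with $y\in\mathbb R^p$ and $z_j\in\mathbb R^2$. Divide the plane into three sectors of angle $2\pi/3$. Let $\psi:\mathbb R^2\to\mathbb R^3$ be smooth, with each component positive on its own open sector and zero elsewhere. Its values lie on the coordinate axes, and $\psi(z)\ne\psi(-z)$ for $z\ne0$.

Put $\eta=1/(p+1)$ and $\delta=\eta^{-2}\sum_i(x_i-y_i^2)^2$. Take a smooth $\zeta$ that vanishes exactly on $(-\infty,\eta]$. Take a smooth $\beta$ equal to one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. Define

$$
R=\Big(\{\beta(\delta)\zeta(x_i)\operatorname{sign}y_i\}_{i\le p},\ \{\beta(4\delta)\psi(z_j)\}_{j\le r}\Big).
$$

At $y_i=0$, either $x_i<\eta$ or $\delta\ge1$. The $i$th entry then vanishes nearby, so $R$ is smooth. Where $\delta<1/4$, the first block is locally constant in $u$ and the second takes values in a finite union of $r$-planes. Where $\delta>1/8$, the second block vanishes and the first is locally a function of $(x,\delta)$. The local rank is therefore at most $r$.

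For a unit vector $u$, put $x(u)=(y_i^2)_i$. The states $(x(u),u)$ and $(x(u),-u)$ have $\delta=0$. Their responses differ, because either some $z_j\ne0$ or some $y_i^2>\eta$. By the Borsuk–Ulam theorem, every continuous $b$ with fewer than $K$ coordinates agrees on one such pair. The record $b=u$ attains $K$. □

The last term of (2) allows the count to grow with the state dimension when $k$ is fixed. The next section shows that such growth occurs.

## 4. Responses with finitely many derivatives

### 4.1. Bounded rank and an unbounded count

**THEOREM 2 (Rank three does not bound the global count).** *For all integers $n\ge5$ and $k\ge1$, there are an integer $K$, a compact polyhedron $Q\subset(-1,1)^K$, and a $C^k$ map $R:\mathbb R^K\to\mathbb R^n$ such that*

$$
\|R(u)\|\le1,\qquad \operatorname{rank}DR(u)\le3\qquad\text{for every }u,
$$

*and $R$ restricts to an essential map $Q\to S^{n-1}$. As a response on $\mathcal S$, for any $p\ge0$, it satisfies*

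$$
e_0(R)=e_1(R)=\cdots=e_{n-1}(R)=1,\qquad d^\star(R)=n. \tag{3}
$$

The map is a policy response in a binary dynamic logit model. Let transitions be independent of the action, and let baseline payoffs be zero. Let reform $j$ pay $\log\{(2+R_j)/(2-R_j)\}$ for action one. Continuation values cancel from the choice, and the reform changes the choice probability by $R_j/4$.

**COROLLARY 1 (Small spectral tails).** *For all $n\ge5$ and $k\ge1$, there are $K$ and $\Lambda$ with the following property. For every $\varepsilon>0$, some polynomial response $R^\varepsilon:[-1,1]^K\to\mathbb R^n$ satisfies*

$$
\|R^\varepsilon\|_{C^k}\le\Lambda,\qquad
\sup_s\sum_{j>3}\lambda_j(s)\le\varepsilon,\qquad
e_{n-1}(R^\varepsilon)\ge1-\varepsilon.
$$

PROOF. Approximate the map of Theorem 2 by polynomials in $C^k$ on the cube. By the Eckart–Young theorem, the spectral tail is at most $\|DR^\varepsilon-DR\|_{\mathrm{HS}}^2$. The error (1) is 1-Lipschitz in the uniform norm. □

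Thus no budget that depends only on $k$ makes the worst-case error vanish with the tail beyond $\lambda_3$. This holds even if the rate is allowed to depend on the state dimension and the $C^k$ norm.

### 4.2. Reduction to subdivision complexes

Let $Z_0\subset\mathbb R^n$ be the union of the cubes of dimension at most three in the integer grid. A smooth map into $Z_0$ has rank at most three. The construction enlarges $Z_0$ using only cells of very high dimension. Such cells have room for many copies of themselves at a fixed scale, which will control derivatives.

Write an action of $v\in\mathbb Z^n$ as $z\mapsto z+v$. A map is *equivariant* if it commutes with this action.

**DEFINITION 2 (Subdivision complex).** *A subdivision complex with parameters $(n,N,a)$ is a space $Z$ with a free $\mathbb Z^n$-action, a finite filtration $Z_0\subset Z_1\subset\cdots\subset Z$, an equivariant continuous map $\pi:Z\to\mathbb R^n$, and a continuous map $\sigma:Z\to Z$, such that:*

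1. *$Z_\ell$ is obtained from $Z_{\ell-1}$ by equivariantly attaching the translates of one cell $E_\ell$ of dimension $a_\ell\ge a$;*
2. *$\sigma(z)=Nz$ on $Z_0$, $\sigma(z+v)=\sigma(z)+Nv$, and $\sigma(Z_\ell)\subset Z_\ell$;*
3. *in $H_{a_\ell}(Z_\ell,Z_{\ell-1})$, the class $\sigma_*[E_\ell]$ is a sum of at most $N^n$ classes $[E_\ell+v]$.*

**PROPOSITION 1 (Essential subdivision complexes).** *For all $n\ge5$, $N\ge2$, and $a\ge5$, there are a subdivision complex $Z$, a compact polyhedron $Q$, and null-homotopic maps $g_t:Q\to Z$, $t=0,1,\dots$, such that $\pi g_t$ is an essential map from $Q$ to the boundary of $[0,N^t]^n$.*

**PROPOSITION 2 (Differentiable realization).** *Let $Z$ be a subdivision complex with $n\ge5$, $N=32^k$, and $a\ge5kn$. There is a constant $\kappa$ such that, for every smooth manifold $M$ and continuous $g:M\to Z$, some $C^k$ map $f:M\to\mathbb R^n$ has rank at most three everywhere and satisfies $\|f-\pi g\|\le\kappa$.*

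PROOF OF THEOREM 2. Apply Proposition 1 with $N=32^k$ and $a=5kn$. Embed $Q$ as a polyhedron in some $(-1,1)^K$. Choose $t$ with $N^t/2>\kappa+1$, and let $o$ be the center of $[0,N^t]^n$. Since $g_t$ is null-homotopic, it extends to $g:\mathbb R^K\to Z$. Take $f$ from Proposition 2.

On $Q$, we have $\|f-o\|>1$, and straight segments join $f$ to $\pi g_t$ without meeting $o$. Let $\vartheta$ be a smooth map from $\mathbb R^n$ to the closed unit ball with $\vartheta(y)=y/\|y\|$ for $\|y\|\ge1$. Then $R=\vartheta(f-o)$ has the stated rank and is essential on $Q$. Lemma 1 gives $e_{n-1}\ge1$. The zero decoder gives $e_0\le1$, and $b=R$ gives $d^\star\le n$. □

## 5. Construction of the subdivision complex

### 5.1. Results used from homotopy theory

Spaces in this section have the homotopy type of CW complexes. Write $\Sigma$ for reduced suspension, $\Omega$ for the loop space, and $X\langle j\rangle$ for the $j$-connected cover.

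Fix a connected pointed space $B$. A space $T$ is *$B$-null* if the inclusion of constant maps $T\to\operatorname{Map}(B,T)$ is a weak equivalence. A map is a *$B$-equivalence* if it induces a weak equivalence on mapping spaces into every $B$-null space. A space is *$B$-acyclic* if its map to a point is a $B$-equivalence.

Several properties follow formally. The $B$-equivalences satisfy two-out-of-three and are preserved by homotopy colimits and by products with a fixed space. The suspension of a $B$-equivalence of connected spaces is a $\Sigma B$-equivalence. A $\Sigma B$-equivalence is a $B$-equivalence. If $B$ is $j$-connected, so is every $B$-acyclic space.

Put $A=\mathbb{CP}^\infty=K(\mathbb Z,2)$. I use four published results.

- **(H1)** Every connected $X$ has a $B$-equivalence to a $B$-null space $P_BX$, and its homotopy fiber is $B$-acyclic. Any map to a connected space with $B$-acyclic homotopy fiber is a $B$-equivalence (Bousfield 1994; Dror Farjoun 1996, Chapter 1).
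- **(H2)** For connected $X$, $P_B\Omega X\simeq\Omega P_{\Sigma B}X$. Hence $X$ is $\Sigma B$-acyclic exactly when $\Omega X$ is $B$-acyclic (Bousfield 1994; Dror Farjoun 1996, Chapter 3).
- **(H3)** If $X$ is $\Sigma B$-acyclic, then $P_{\Sigma^2B}X$ is equivalent to a product of Eilenberg–Mac Lane spaces (Dror Farjoun and Smith 1995; Dror Farjoun 1996, Chapter 4).
- **(H4)** For $j\ge2$, the 2-completion $\widehat S^j$ of the sphere is $A$-null (Miller 1984; Zabrodsky 1987). The map $S^j\to\widehat S^j$ is essential. An essential map from a CW complex to $\widehat S^j$ is essential on some finite subcomplex (Sullivan 1974).

### 5.2. Removing an obstruction

**LEMMA 2 (Acyclic spaces).** *(i) A simply connected space with finitely many nonzero homotopy groups is $A$-acyclic. (ii) If $\Phi$ is $\Sigma A$-acyclic, then $\Phi\langle t+1\rangle$ is $\Sigma^tA$-acyclic for every $t\ge1$.*

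PROOF. (i) For a free abelian group $G$, the space $K(G,2)$ is a filtered homotopy colimit of finite powers of $A$, so it is $A$-acyclic. By (H2), acyclicity passes from any $K(G,j)$ to $K(G,j+1)$. For a general abelian group, a free resolution $0\to G_1\to G_0\to G\to0$ gives a fibration

$$
K(G_0,2)\to K(G,2)\to K(G_1,3).
$$

Apply (H1) to this fibration, and then to the Postnikov tower.

(ii) The case $t=1$ holds because $\Phi$ is 2-connected. Suppose $\Psi=\Phi\langle t+1\rangle$ is $\Sigma^tA$-acyclic. By (H3), $T=P_{\Sigma^{t+1}A}\Psi$ is a product of spaces $K(G_j,j)$. Each factor is a retract of $T$, so it is $\Sigma^{t+1}A$-null. For $j\ge t+3$,

$$
0=\pi_{j-t-3}\operatorname{Map}_*(\Sigma^{t+1}A,K(G_j,j))=H^2(A;G_j)=G_j.
$$

By (H1), the fiber of $\Psi\to T$ is $\Sigma^{t+1}A$-acyclic and hence $(t+2)$-connected. Its map to $\Psi$ is an isomorphism on $\pi_j$ for $j\ge t+3$. It is therefore $\Phi\langle t+2\rangle$. □

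**LEMMA 3 (Removing an obstruction).** *Let $\Phi$ be $\Sigma A$-acyclic, let $W$ be 2-connected, and let $g:W\to\Omega^j\Phi$, where $j\in\{0,1\}$. For every $a\ge2$, there are an $a$-connected space $W'$ and an $A$-equivalence $\rho:W'\to W$ such that $g\rho$ is null-homotopic.*

PROOF. The fiber of $W\langle a+1\rangle\to W$ is simply connected and has finitely many nonzero homotopy groups. This map is thus an $A$-equivalence, as in Neisendorfer (1995). Its composite with $g$ lifts to the $(a+1)$-connected cover of $\Omega^j\Phi$, which is $\Omega^j(\Phi\langle a+j+1\rangle)$.

Let $W'$ be the homotopy fiber of the lift. It is $a$-connected, and $g$ is null-homotopic on it. The map $W'\to W\langle a+1\rangle$ has fiber $\Omega^{j+1}(\Phi\langle a+j+1\rangle)$. By Lemma 2(ii) and (H2), this fiber is $\Sigma^{a-1}A$-acyclic and hence $A$-acyclic. Now apply (H1). □

### 5.3. Replacing the cubes

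I first build a CW complex $Z$ that may have infinitely many orbits of cells. For $i=4,\dots,n$, new cells of dimension at least $a$ are assigned to each $i$-cube of the grid. Call $i$ their *level*. For a cubical subcomplex $L$, let $Z(L)$ consist of $L\cap Z_0$ and the cells assigned to cubes of $L$. The induction maintains, for every cube $c$ already treated,

$$
Z(c)\text{ is a }\Sigma A\text{-acyclic subcomplex},\qquad
\pi(Z(c))\subset c,\qquad
\sigma(Z(c))\subset Z(Nc). \tag{4}
$$

For cubes of dimension at most three, take $Z(c)=c$, $\pi(z)=z$, and $\sigma(z)=Nz$.

Two consequences of (4) are needed. First, $\pi\sigma$ and $N\pi$ both send $Z(c)$ into the convex set $Nc$. Straight segments therefore give

$$
\pi\sigma\simeq N\pi\quad\text{as maps }Z(L)\to NL. \tag{5}
$$

The second is an instance of the cellular inequalities of Dror Farjoun (1996).

**LEMMA 4 (Acyclic fibers).** *If $L$ is finite and connected and (4) holds for its cubes, the homotopy fiber of $\pi:Z(L)\to L$ is $\Sigma A$-acyclic.*

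PROOF. Let $\mathcal P\to L$ be the based path fibration. For a subcomplex $L'$, consider

$$
Z(L')\times_L\mathcal P\longrightarrow L'\times_L\mathcal P.
$$

When $L'$ is a cube $c$, this is equivalent to the projection $Z(c)\times\Omega L\to\Omega L$, a $\Sigma A$-equivalence. Adding a cube to $L'$ along its boundary gives a homotopy pushout on both sides. Induction on dimension and on the number of cubes shows that the map is always a $\Sigma A$-equivalence. For $L'=L$, its source is the homotopy fiber and its target is contractible. □

Now fix $i\ge4$ and an $i$-dimensional face $c$ of $[0,1]^n$ that contains the origin. These faces represent the orbits of $i$-cubes. The cube $Nc$ is the union of $N^i$ translates $c+v$. Let $L$ be its $(i-1)$-skeleton, and put

$$
X=Z(\partial c),\qquad U=Z(L).
$$

Both spaces are already defined. The map $\sigma$ and the $N^i$ translations $t_v$ send $X$ into $U$.

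The spaces $X$, $U$, $\partial c$, and $L$ are simply connected. Free and based homotopy classes into them agree, and classes of maps from a suspension form a group. Products below use a fixed order of the vectors $v$. By the Hurewicz theorem, an identification $\iota:\Sigma S^{i-2}\to\partial c$ satisfies

$$
[N\iota]=\prod_v[t_v\iota]\quad\text{in }\pi_{i-1}(L), \tag{6}
$$

because interior faces cancel. The next lemma lifts this identity from $L$ to $U$.

**LEMMA 5 (Lifting the subdivision identity).** *There are a pointed CW pair $(Y,W)$ and a $\Sigma A$-equivalence $w:\Sigma W\to X$ such that $Y$ is $A$-acyclic, the cells of $Y\setminus W$ have dimension at least $a$, and*

$$
[\sigma w]=\prod_v[t_vw]\quad\text{in }[\Sigma W,U]. \tag{7}
$$

*For $i\ge5$, $Y$ is the reduced cone $CW$.*

PROOF. If $i=4$, then $X=\partial c$ and $U=L$. Take $W=S^2$ and $w=\iota$, so that (7) is (6). Obtain $Y$ by attaching cells of dimension at least $a$ to kill all homotopy groups of degree at least $a-1$. Lemma 2(i) applies to $Y$.

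Let $i\ge5$, so that $S^{i-2}$ is 2-connected. By Lemma 4, the fibers $\Phi_X$ of $X\to\partial c$ and $\Phi_U$ of $U\to L$ are $\Sigma A$-acyclic. The obstruction to lifting $\iota$ to $X$ is a map $S^{i-2}\to\Phi_X$. Lemma 3 gives an $a$-connected $W_1$, an $A$-equivalence $\rho_1:W_1\to S^{i-2}$, and a map $w_1:\Sigma W_1\to X$ with $\pi w_1\simeq\iota\circ\Sigma\rho_1$.

Consider the discrepancy

$$
\gamma=[\sigma w_1]^{-1}\prod_v[t_vw_1]\in[\Sigma W_1,U].
$$

Precomposition with a suspension is a homomorphism. Hence (5) and (6) show that $\gamma$ becomes trivial in $[\Sigma W_1,L]$. It therefore comes from $[\Sigma W_1,\Phi_U]=[W_1,\Omega\Phi_U]$. A second use of Lemma 3 gives an $a$-connected $W$ and an $A$-equivalence $\rho_2:W\to W_1$ that annihilates it. Then $w=w_1\circ\Sigma\rho_2$ satisfies (7).

Both $\pi w$ and $\pi:X\to\partial c$ are $\Sigma A$-equivalences, so $w$ is one. Choose a CW model of $W$ with one vertex and all other cells of dimension above $a$, and put $Y=CW$. □

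Make $w$ cellular and define $Z(c)=X\cup_w\Sigma Y$. The canonical map $\bar w:\Sigma Y\to Z(c)$ is a pushout of $w$ and hence a $\Sigma A$-equivalence. Since $\Sigma Y$ is $\Sigma A$-acyclic, so is $Z(c)$. Extend $\pi$ into the convex set $c$. Attach all translates of the new cells and extend $\pi$ equivariantly.

To extend $\sigma$, represent $\prod_v[t_v\bar w]$ as follows. Pinch $\Sigma Y$ to a wedge of $N^i$ copies and apply $t_v\bar w$ to copy $v$, after moving the base points together along paths in $U$. On $\Sigma W$, this map takes values in $U$ and is homotopic there to $\sigma w$, by (7). Extend that homotopy over $\Sigma Y$. Its endpoint defines $\sigma:Z(c)\to Z(Nc)$. The rule $\sigma(z+v)=\sigma(z)+Nv$ defines $\sigma$ on the translates, and (4) holds at level $i$.

Perform the homotopy extensions, including those that move base points, one cell at a time. Then, for every subcomplex $Y'$ with $W\subset Y'\subset Y$, the image of $\Sigma Y'$ stays throughout in

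$$
U\cup\bigcup_v t_v\bar w(\Sigma Y'). \tag{8}
$$

Consequently, $\sigma$ sends a new cell $E$ into its translates, cells of the same level and lower dimension, and cells of lower level. Its degree is one over each of the $N^i$ translates $E+v$ and zero over all other translates, as for the pinch map.

### 5.4. Passage to a finite complex

PROOF OF PROPOSITION 1. Carry out the construction through $c=[0,1]^n$, and let $w:\Sigma W\to Z(\partial c)$ be the last attaching map. The map $\pi w:\Sigma W\to\partial c\cong S^{n-1}$ is an $A$-equivalence. By (H4), its composite with $S^{n-1}\to\widehat S^{n-1}$ is essential. By (H4) again, $\pi w$ is essential on $\Sigma W_0$ for some finite subcomplex $W_0$. Since $n\ge5$, the restriction of $w$ extends over the contractible finite complex $\Sigma CW_0$.

Take a subcomplex with finitely many orbits of cells that contains $Z_0$ and the image of this extension. By (8) and compactness, adding finitely many orbits of lower level makes it contain the $\sigma$-images of its level-$n$ cells. Repeat at levels $n-1,\dots,4$. The result is $\sigma$-invariant and has finitely many orbits. Order these by level and then by dimension. The last paragraph of Section 5.3 verifies Definition 2.

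Let $Q$ be a compact polyhedron with a homotopy equivalence $Q\to\Sigma W_0$, and let $g_t$ be its composite with $\sigma^tw$. Each $g_t$ is null-homotopic in the chosen subcomplex. By (4) and (5), $\pi\sigma^tw$ takes values in $N^t\partial c$ and is homotopic there to $N^t\pi w$. Thus $\pi g_t$ is essential. □

## 6. From the complex to a differentiable response

This section proves Proposition 2. The proof builds an equivariant map $F:Z\to\mathbb R^n$ with $F\sigma=NF$, a semiconjugacy of the kind used by Franks (1970). It also specifies the maps into $Z$ along which $F$ is differentiable. Following the usage of diffeology, I call them *plots*.

### 6.1. Induction hypotheses

Two changes preserve Definition 2.

First, the attaching map of $E_\ell$ may be changed by a homotopy, with later cells reattached accordingly. The standard gluing lemma gives equivariant homotopy equivalences in both directions. They preserve the filtration and the cell classes, and they are the identity on $Z_{\ell-1}$. Transport $\sigma$ and $\pi$ through them. Any two equivariant maps to $\mathbb R^n$ differ by a bounded amount, because $Z/\mathbb Z^n$ is compact. It is therefore enough to prove Proposition 2 for the changed complex.

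Second, $\sigma$ may be deformed on $E_\ell$ within $Z_\ell$, keeping the boundary fixed. The deformation extends to the translates and then, stage by stage, to later cells.

Allowing these changes, I construct plots into $Z_\ell$ and a continuous equivariant $F:Z_\ell\to\mathbb R^n$ with three properties.

- **(a)** $F\sigma=NF$ on $Z_\ell$, and $\sigma$ sends plots to plots.
- **(b)** For every plot $g$, the map $Fg$ is $C^k$ and has rank at most three.
- **(c)** A continuous map $g:M\to Z_\ell$ that is a plot near a closed set $C$ is homotopic, relative to $C$, to a plot $g'$ with $\|Fg'-Fg\|\le\kappa_\ell$. The constant does not depend on $M$, $C$, or $g$.

Being a plot will be a local property, preserved by translations and by precomposition with smooth maps.

### 6.2. The grid

A plot into $Z_0$ is a smooth map to $\mathbb R^n$ with values in $Z_0$. Let $F$ be the inclusion. Properties (a) and (b) are immediate.

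For (c), choose a smooth $\theta:\mathbb R\to\mathbb R$ that vanishes on $[-1/4,1/4]$ and satisfies $\theta(t+1)=\theta(t)+1$. Let $\Theta$ apply $\theta$ to each coordinate, and put $\Theta_\alpha=(1-\alpha)\mathrm{id}+\alpha\Theta$. Every $\Theta_\alpha$ preserves $Z_0$, and $\Theta$ sends the $1/4$-neighborhood of $Z_0$ into $Z_0$.

Take a smooth $\bar g$ within $1/4$ of $g$ that equals $g$ on a closed neighborhood $C_1$ of $C$. Take a smooth $\alpha:M\to[0,1]$ equal to zero on $C$ and one outside $C_1$. Then $g'=\Theta_\alpha(\bar g)$ is a plot at bounded distance from $g$. The homotopies $\Theta_{t\alpha}(g)$ and $\Theta_\alpha((1-t)g+t\bar g)$ join the two maps in $Z_0$.

### 6.3. Adding a cell

Assume (a)–(c) at stage $\ell-1$. By (c), the attaching map $\phi$ of $E_\ell$ may be taken to be a plot. Let $D$ be the closed unit ball of $\mathbb R^{a_\ell}$. Extend the characteristic map $\chi:D\to Z_\ell$ by

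$$
\chi(\xi)=\phi(\xi/\|\xi\|),\qquad\|\xi\|\ge1.
$$

A plot into $Z_\ell$ is a map that is locally either a plot into $Z_{\ell-1}$ or of the form $\chi(h)+v$ with $h$ smooth. A plot into $Z_\ell$ with all its values in $Z_{\ell-1}$ is a plot into $Z_{\ell-1}$, because $\phi$ is one.

**Step 1: a normal form for $\sigma$.** Write $\sigma_*[E_\ell]=\sum_{j=1}^J[E_\ell+v_j]$, where $J\le N^n=2^{5kn}$. By volume, a maximal $1/4$-separated subset of the ball of radius $1/2$ has at least $2^{a_\ell}\ge J$ points. Choose $J$ of them, $\xi_1,\dots,\xi_J$. Let $D_j\subset D_j'$ be the closed balls about $\xi_j$ of radii $1/20$ and $1/10$.

I claim that $\sigma$ can be deformed so that $\tau=\sigma\chi$ is a plot into $Z_{\ell-1}$ outside $\bigcup_jD_j$ and

$$
\tau(\xi)=\chi(20(\xi-\xi_j))+v_j\qquad\text{on }D_j'. \tag{9}
$$

Impose (9) on the disjoint balls of radius $1/9$ about the $\xi_j$. The rest of the ball of radius $0.7$ retracts onto their boundary spheres joined by a tree of arcs. The map therefore extends over it with values in $Z_{\ell-1}$. The resulting map of pairs has the same homology class as $\sigma\chi$. Since $Z_{\ell-1}$ is simply connected, the relative Hurewicz theorem gives a homotopy of pairs between them.

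Place the boundary track of this homotopy on $0.7\le\|\xi\|\le0.8$, and use $\sigma\phi(\xi/\|\xi\|)$ beyond. The result is homotopic to $\sigma\chi$ relative to $\partial D$. By (a), it is a plot for $\|\xi\|>0.8$. Apply (c) on the complement of $\bigcup_jD_j$, relative to the balls $D_j'$ and the set $\|\xi\|\ge0.9$. This proves the claim. In particular, $\tau$ is a plot, so $\sigma$ preserves plots.

**Step 2: a fixed point.** Let $\mathcal F$ be the set of $C^k$ maps $f:\mathbb R^{a_\ell}\to\mathbb R^n$ with $f(\xi)=F\phi(\xi/\|\xi\|)$ for $\|\xi\|\ge1$. It is nonempty and complete in the $C^k$ distance. Define

$$
(\mathcal Tf)(\xi)=
\begin{cases}
N^{-1}\{f(20(\xi-\xi_j))+v_j\},&\xi\in D_j',\\
N^{-1}F(\tau(\xi)),&\xi\notin\bigcup_jD_j.
\end{cases} \tag{10}
$$

By (9), the formulas agree on $D_j'\setminus D_j$. Property (b) makes $\mathcal Tf$ a $C^k$ map, and (a) gives the required values outside $D$. Moreover,

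$$
\|\mathcal Tf_1-\mathcal Tf_2\|_{C^k}\le(20/32)^k\|f_1-f_2\|_{C^k}.
$$

Let $f$ be the fixed point, and set $F(\chi(\xi)+v)=f(\xi)+v$. Equation (10) gives $F\sigma=NF$, which completes (a).

Outside $\bigcup_jD_j$, the rank of $Df$ is at most three by induction. On $D_j$,

$$
Df(\xi)=\frac{20}{N}\,Df(20(\xi-\xi_j)). \tag{11}
$$

Iterate (11). If the argument eventually leaves $\bigcup_jD_j$, then $Df(\xi)$ is a multiple of a matrix of rank at most three. Otherwise $Df(\xi)=0$, because $20/N<1$ and $Df$ is bounded on $D$. The chain rule now gives (b).

**Step 3: approximation by plots.** Let $g:M\to Z_\ell$ be a plot near $C$. Choose closed sets with $C\subset\operatorname{int}C_1$ and $C_1\subset\operatorname{int}C_2$ such that $g$ is a plot near $C_2$. Let $O$ be the preimage of the new open cells. On $O$, write $g=\chi(h)+v$, with $\|h\|<1$ and $v$ locally constant.

Replace $h$ by a smooth map that agrees with it on $C_2\cap O$ and differs from it by less than $(1-\|h\|)/2$. This change tends to zero at the boundary of $O$, so straight segments define a homotopy of $g$. The new map is a plot on $O\cup\operatorname{int}C_2$.

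Next choose a smooth $\alpha:M\to[1,2]$ equal to one on $C$ and two outside $C_1$. Deform $\chi(h)+v$ radially to $\chi(\alpha h)+v$ on $O$. Because $\chi$ is constant on rays outside $D$, the result is still a plot on $O\cup\operatorname{int}C_2$. That open set contains the closed set

$$
C'=C_1\cup\{\|h\|\le1/2\},
$$

and the new map sends $M\setminus C'$ into $Z_{\ell-1}$.

Apply (c) at stage $\ell-1$ on $M\setminus C'$, relative to a closed neighborhood of $C'$ inside $O\cup\operatorname{int}C_2$. This gives a plot on all of $M$. The first two deformations move each point within one closed cell, and the last changes $Fg$ by at most $\kappa_{\ell-1}$. Thus (c) holds at stage $\ell$.

PROOF OF PROPOSITION 2. After finitely many stages, (a)–(c) hold on $Z$. Given $g$, apply (c) with $C$ empty and put $f=Fg'$. Property (b) gives the smoothness and the rank. Both $Fg'-Fg$ and $F-\pi$ are bounded independently of $g$. □

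## 7. Conclusion

For infinitely differentiable responses, an exact bound on local rank controls the size of a continuous global record. The worst-case count is $p+2r$ or $p+2r+1$. At every finite order of differentiability, local rank three is compatible with an arbitrarily large count once the state dimension is high enough. Polynomial approximations inherit the obstruction. A small local spectral tail and a $C^k$ bound therefore cannot, on their own, certify a record whose size is independent of the state dimension.

These are worst-case results for constructed responses. They give no lower bound on mean-square risk and do not describe a typical calibrated model. Theorem 1 shows that the examples need $K>3+k(n-7)/2$, but the compactness step in Section 5.4 gives no explicit upper bound on $K$. Without a supplied record, rank one requires at most two coordinates. I have not determined whether rank two bounds the count.

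## References

Bigoni, Daniele, Youssef Marzouk, Clémentine Prieur, and Olivier Zahm. 2022. "Nonlinear Dimension Reduction for Surrogate Modeling Using Gradient Information." *Information and Inference* 11(4):1597–1639.

Bousfield, A. K. 1994. "Localization and Periodicity in Unstable Homotopy Theory." *Journal of the American Mathematical Society* 7:831–873.

DeVore, Ronald, Ralph Howard, and Charles Micchelli. 1989. "Optimal Nonlinear Approximation." *Manuscripta Mathematica* 63:469–478.

Dranishnikov, A. N. 1988. "On a Problem of P. S. Aleksandrov." *Matematicheskii Sbornik* 135:551–557.

Dror Farjoun, Emmanuel. 1996. *Cellular Spaces, Null Spaces and Homotopy Localization*. Lecture Notes in Mathematics 1622. Berlin: Springer.

Dror Farjoun, Emmanuel, and Jeffrey H. Smith. 1995. "Homotopy Localization Nearly Preserves Fibrations." *Topology* 34:359–375.

Dydak, Jerzy, and John J. Walsh. 1993. "Infinite Dimensional Compacta Having Cohomological Dimension Two: An Application of the Sullivan Conjecture." *Topology* 32:93–104.

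Esmayli, Behnam, and Piotr Hajłasz. 2022. "Lipschitz Mappings, Metric Differentiability, and Factorization through Metric Trees." *Journal of the London Mathematical Society* 106.

Federer, Herbert. 1969. *Geometric Measure Theory*. New York: Springer.

Franks, John. 1970. "Anosov Diffeomorphisms." *Proceedings of Symposia in Pure Mathematics* 14:61–93.

Goldstein, Paweł, and Piotr Hajłasz. 2018. "$C^1$ Mappings in $\mathbb R^5$ with Derivative of Rank at Most 3 Cannot Be Uniformly Approximated by $C^2$ Mappings with Derivative of Rank at Most 3." *Journal of Mathematical Analysis and Applications* 468:1108–1114.

Goldstein, Paweł, Piotr Hajłasz, and Pekka Pankka. 2020. "Topologically Nontrivial Counterexamples to Sard's Theorem." *International Mathematics Research Notices* 2020(20):7073–7096.

Guth, Larry. 2007. "Homotopically Non-Trivial Maps with Small k-Dilation." arXiv preprint.

Guth, Larry. 2013. "Contraction of Areas vs. Topology of Mappings." *Geometric and Functional Analysis* 23:1804–1902.

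Izydorek, Marek, and Jan Jaworowski. 1995. "Antipodal Coincidence for Maps of Spheres into Complexes." *Proceedings of the American Mathematical Society* 123:1947–1950.

Jenkinson Alvarez, Robert. 2026. "Prediction Is Not a Sufficient Memory State." arXiv:2610.13881.

Kaufman, Robert. 1979. "A Singular Map of a Cube onto a Square." *Journal of Differential Geometry* 14:593–594.

Miller, Haynes. 1984. "The Sullivan Conjecture on Maps from Classifying Spaces." *Annals of Mathematics* 120:39–87.

Neisendorfer, Joseph. 1995. "Localization and Connected Covers of Finite Complexes." *Contemporary Mathematics* 181:385–390.

Sauer, Tim, James A. Yorke, and Martin Casdagli. 1991. "Embedology." *Journal of Statistical Physics* 65:579–616.

Sontag, Eduardo D. 2002. "For Differential Equations with r Parameters, 2r+1 Experiments Are Enough for Identification." *Journal of Nonlinear Science* 12:553–583.

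Sullivan, Dennis. 1974. "Genetics of Homotopy Theory and the Adams Conjecture." *Annals of Mathematics* 100:1–79.

Walsh, John J. 1981. "Dimension, Cohomological Dimension, and Cell-Like Mappings." In *Shape Theory and Geometric Topology*, Lecture Notes in Mathematics 870, 105–118. Berlin: Springer.

Wenger, Stefan, and Robert Young. 2014. "Lipschitz Homotopy Groups of the Heisenberg Groups." *Geometric and Functional Analysis* 24:387–402.

Xon, Chae-Yeon. 2026. "Counterfactual Sufficiency: State Representation and Response Geometry." Working paper, Yonsei University.

Zabrodsky, Alexander. 1987. "On Phantom Maps and a Theorem of H. Miller." *Israel Journal of Mathematics* 58:129–143.
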